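# Optimal Generalization Bounds for Deep Vector-Valued Kernel Networks of Unlimited Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well deep vector-valued reproducing kernel Hilbert space (vvRKHS) networks can be learned when only the norms of their layers are constrained. The layers use the Matérn kernel of order $\nu>2$, the inputs have dimension $d$, the depth is fixed, and the hidden spaces are arbitrary separable Hilbert spaces. Up to logarithmic factors, the minimax squared error per task is $n^{-(2\nu+d)/(2\nu+2d)}$. This is the rate of a single layer, so neither depth nor infinite width changes the exponent. The proof sketches every layer of the network. We also show that the product of the Perron–Frobenius (PF) operators of the hidden layers is uniformly bounded on the Sobolev RKHS of order $t$ if and only if $t\le\nu+\frac12$. This yields the exact rate $n^{-(2\nu+1)/(2\nu+1+d)}$ for linear estimators, which include sketched kernel ridge regression with any fixed kernel. For $d\ge2$, these estimators are polynomially suboptimal.

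**Keywords:** Generalization bounds · Deep kernel methods · Multi-task learning · Sketching · Perron–Frobenius operators · Minimax rates.

## 1 Introduction

Deep kernel methods compose functions from vvRKHSs and regularize each layer by its norm [5, 6]. Their hidden spaces may be infinite-dimensional. For one layer, the sample complexity of a norm ball is classical. For several layers, one must also learn a representation with infinitely many coordinates, and it is unclear what this costs.

Mohammadigohari, Di Fatta, Nicosia and Pardalos [1], building on [3, 4], study such networks through operators. They bound the Rademacher complexity of a deep vvRKHS by the norm of a product of PF operators, and they analyze a sketched estimator built on the input kernel. They assume that the PF operators are well defined and bounded, and leave their well-definedness for future work. A bounded PF product places the whole network in one RKHS on the input space. Two questions therefore arise. Which such space contains the deep class? And is the deep class statistically smaller than that space?

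We answer both questions for Matérn layers. Our contributions are as follows.

- **Deep sketching.** For $\nu>2$ and $d\ge2$, every network is uniformly within $\widetilde O(J^{-\nu/d-1/2})$ of a network of width $4\sqrt J$ with $\widetilde O(J)$ parameters (Theorem 1).
- **The optimal width-free rate.** For $\nu>2$, the deep class has the metric entropy and the minimax rate of one layer, up to logarithms (Theorem 2). The constants do not depend on the hidden spaces or on the number of tasks.
- **The exact reach of PF bounds.** For $\nu>1$, the deep class is bounded in $H^t$ exactly when $t\le\nu+\frac12$ (Theorem 3). This determines the minimax rate of linear estimators (Theorem 4).

For example, when $\nu=5/2$ and $d=10$, the optimal rate is $n^{-3/5}$ up to logarithms, and the best linear rate is $n^{-3/8}$.

Section 2 gives the background. Section 3 defines the networks and studies their low-rank structure. Section 4 proves the sketching theorem and the optimal rate. Section 5 treats PF operators and linear estimators, and Section 6 concludes.

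### 1.1 Related works

**Generalization of deep models:** Operator-based bounds [1–4] and width-free norm-based bounds [7, 8] give rates of order $n^{-1/2}$ at best. The nonparametric rates for compositions in [9, 10] fix the intermediate dimensions. Suzuki [11] obtains fast rates for infinitely wide networks by truncating each layer to its effective dimension. In our setting, such a truncation uses $J^2$ parameters for accuracy $J^{-\nu/d-1/2}$, which gives $n^{-(2\nu+d)/(2\nu+3d)}$. Hölder regularity alone gives $n^{-2\nu/(2\nu+d)}$. Theorem 2 improves each of these exponents.

**Sketching:** Sketches of a single kernel machine are studied in [12, 13], and random compression of neural layers in [14, 15]. Treating a leading subspace exactly and sketching the rest is familiar from trace estimation [16]. Our Lemma 2 adapts the analysis of target-dependent greedy interpolation in [17], which builds on [18]. The new ingredients are a low-rank estimate for back-propagated gradients and a way to absorb the decoding of a sketch into the next layer.

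**Composition operators:** The scalar case of Proposition 1 is due to Bourdaud, Moussai and Sickel [19], and the use of bounded $p$-variation for such problems appears in [20]. Composition operators on the line are studied further in [21]. We need Hilbert-valued curves and dimension-free constants, and we give a direct proof. Separations between deep and linear estimators for other classes appear, for example, in [22].

## 2 Mathematical Preliminaries

### 2.1 Key notations and definitions

Let $\Omega=[0,1]^d$. Hilbert spaces are real and separable, and $|\cdot|$ denotes their norm. We write $P_V$ for the orthogonal projection onto $V$, $P_V^\perp=I-P_V$, and $\mathrm{HS}$ for Hilbert–Schmidt operators. The Kolmogorov width of a set $Z$ is
$$\mathsf d_p(Z)=\inf_{\dim V\le p}\ \sup_{z\in Z}\operatorname{dist}(z,V).$$
The covering number of a class $\mathcal F$ in the supremum norm on $\Omega$ is $\mathcal N(\mathcal F,\varepsilon)$.

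Positive constants $C,c$ depend only on $\nu$, $d$ and the depth $L$. Constants $C_B,c_B$ may also depend on the norm bound $B\ge1$.

### 2.2 Vector-valued Matérn spaces

The Matérn kernel of order $\mu>0$ on a Hilbert space $\mathcal X$ is
$$k_\mu(z,z')=\int_0^\infty e^{-|z-z'|^2/2\rho^2}\,d\pi_\mu(\rho),$$
where $\pi_\mu$ is the probability measure proportional to $\rho^{2\mu-1}e^{-\rho^2/2}d\rho$. Let $\Phi$ be the feature map of the unit Gaussian kernel. Then $\phi_\mu(z)=(\Phi(z/\rho))_{\rho>0}$, an element of a vector-valued $L^2(\pi_\mu)$ space, is a feature map of $k_\mu$.

The vvRKHS $\mathcal H_\mu(\mathcal X,\mathcal X')$ of $k_\mu I$ consists of the maps $f=W\phi_\mu$ with $W\in\mathrm{HS}$. Its norm $\|f\|$ is the least possible $\|W\|_{\rm HS}$. The space $\mathcal H_\mu(\mathbb R^d,\mathbb R)$ is $H^{\mu+d/2}(\mathbb R^d)$, with an equivalent norm.

Put $r_i=2^{-i}$. Split $\phi_\mu$ into orthogonal parts $\phi_{\mu,i}$ by restricting $\rho$ to $(1,\infty)$ for $i=0$, and to $(r_i,2r_i]$ for $i\ge1$.

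**Lemma 1.** *Each $\phi_{\mu,i}$ is smooth, and $\|D^a\phi_{\mu,i}\|\le C_{\mu,a}r_i^{\mu-a}$. For $i\ge1$ and $a$-tuples $\xi,\xi'$ of unit vectors,*
$$\big|\langle D^a\phi_{\mu,i}(z)[\xi],D^a\phi_{\mu,i}(z')[\xi']\rangle\big|\le C_{\mu,a}\,r_i^{2\mu-2a}e^{-|z-z'|^2/16r_i^2}.\tag{1}$$

*Proof.* The inner product is the integral of a directional derivative of order $2a$ of the Gaussian kernel. This derivative is at most $C_a\rho^{-2a}e^{-|z-z'|^2/4\rho^2}$ in absolute value. The constant is dimension-free, because the computation involves at most $2a+1$ vectors. The $i$-th range of $\rho$ has $\pi_\mu$-measure at most $C_\mu r_i^{2\mu}$, and both claims follow. ∎

Every $f\in\mathcal H_\mu$ satisfies $|f(z)|\le\|f\|$. Summing Lemma 1 over $i$ also gives
$$\operatorname{Lip}(f)\le C_\mu\|f\|\quad(\mu>1),\qquad \operatorname{Lip}(Df)\le C_\mu\|f\|\quad(\mu>2).\tag{2}$$

### 2.3 Vector-valued Sobolev spaces

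We use the following standard facts [23–25].

**(S1)** For every integer $N>s>0$,
$$\|u\|_{H^s[0,1]}^2\asymp\|u\|_{L^2}^2+\int_0^{1/N}\!\!\int_0^{1-Nh}|\Delta_h^Nu(t)|^2\,dt\,\frac{dh}{h^{1+2s}}.$$

**(S2)** By the Fubini property, $\|F\|_{H^s(\Omega)}$ is at most a constant times the supremum of the $H^s$ norms of $F$ on the axis-parallel unit segments of $\Omega$.

**(S3)** For $s>3/2$ and points $t_0<t_1<\cdots$ in $[0,1]$,
$$\|u'\|_\infty^2+\sum_a|u'(t_{a+1})-u'(t_a)|^2\le C_s\|u\|_{H^s[0,1]}^2.$$
This follows by applying the fractional Morrey inequality on each subinterval.

**(S4)** For $t>d/2$, a ball of $H^t(\Omega)$ has $\log\mathcal N\asymp\varepsilon^{-d/t}$. In regression with uniform design and Gaussian noise, it carries a finitely supported prior whose Bayes risk is at least a constant times $n^{-2t/(2t+d)}$.

Summing over coordinates extends (S1) and (S3) to Hilbert-valued functions with the same constants.

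## 3 Operator Representation Framework for Deep vvRKHS

### 3.1 Deep vvRKHS

Fix $L\ge2$, $\mathcal X_0=\mathbb R^d$ and $\mathcal X_L=\mathbb R$. Let $\mathcal F$ be the class of all functions on $\Omega$ of the form
$$F=f_L\circ\dots\circ f_1,\qquad f_j\in\mathcal H_\nu(\mathcal X_{j-1},\mathcal X_j),\quad\|f_j\|\le B,\tag{3}$$
where $\mathcal X_1,\dots,\mathcal X_{L-1}$ range over all Hilbert spaces. For such a network, put
$$F_j=f_j\circ\dots\circ f_1,\qquad G_j=f_L\circ\dots\circ f_{j+1},\qquad v_j(x)=\nabla G_j(F_j(x)),$$
with $F_0$ and $G_L$ the identity maps. We use two exponents:
$$\gamma=\frac\nu d+\frac12,\qquad\gamma'=\gamma-\frac1d .$$

The multi-task class $\mathcal F^{(m)}$ consists of the $m$-tuples $(F^1,\dots,F^m)$ of networks (3) that share $f_1,\dots,f_{L-1}$. We observe independent inputs $X_1,\dots,X_n$ with law $P_X$ on $\Omega$, and labels $Y_{i\tau}=F^\tau(X_i)+\zeta_{i\tau}$ with independent standard Gaussian noise. The minimax risk is
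$$\mathcal R_n=\inf_{\widehat F}\sup_{F\in\mathcal F^{(m)}}\frac1m\sum_{\tau=1}^m\mathbb E\|\widehat F^\tau-F^\tau\|_{L^2(P_X)}^2 .$$

**Remark 1.** Our upper bounds also cover the kernels $K=\int e^{-|z-z'|^2/2\rho^2}\mathbf M(\rho)\,d\pi_\nu(\rho)$ with $0\le\mathbf M(\rho)\le I$. Indeed, $k_\nu I-K$ is positive definite, so each norm ball of $K$ lies in the corresponding ball of $k_\nu I$. A constant $\mathbf M$ gives separable kernels as in [1], and a varying $\mathbf M$ allows non-separable ones.

### 3.2 Approximation of one layer

**Lemma 2.** *Let $\mu\in\{\nu,\nu-1\}$ with $\mu>1$. Let $\Gamma\subset\Omega$ be compact, $0\le j<L$, and $h\in\mathcal H_\mu(\mathcal X_j,\mathcal X')$. For each $p\ge1$ there is $h_p=\sum_{l\le p}k_\mu(\cdot,F_j(x_l))c_l$, with $x_l\in\Gamma$ and $c_l\in\mathcal X'$, such that*
$$\|h_p\|\le\|h\|,\qquad\sup_{F_j(\Gamma)}|h-h_p|\le CB^C\|h\|\,p^{-\mu/d-1/2}.$$

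*Proof.* We first bound the widths of $\Psi(\Omega)$, where $\Psi=\phi_\mu\circ F_j$. For $0<\ell\le1$, form $\Psi_\ell$ by discarding the scales $r_i<\ell$ from $\phi_\mu$ and from every layer. Lemma 1 and (2) give $|\Psi-\Psi_\ell|\le CB^C\ell^\mu$.

Let $N=\lfloor\nu\rfloor+1$ and $\theta=(N-\mu)/(N-1)$. For $1\le a\le N$, the $a$-th derivative of each truncated map is bounded by
$$CB\sum_{r_i\ge\ell}r_i^{\mu-a}\le CB\,\ell^{-(a-1)\theta}.$$
The last inequality is clear for $a=1$ and $a=N$, and Hölder's inequality gives the other cases. By Faà di Bruno's formula, bounds of this form are preserved under composition. Thus $\|D^N\Psi_\ell\|\le CB^C\ell^{\mu-N}$.

Taylor polynomials on cubes of side $\ell$ therefore approximate $\Psi$ within $CB^C\ell^\mu$. Their coefficients span a space of dimension at most $C\ell^{-d}$. Hence $\mathsf d_p(\Psi(\Omega))\le CB^Cp^{-\mu/d}$, and $\mathsf d_0(\Psi(\Omega))=1$.

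Let $\mathbf G$ be the Gram matrix of any $p$ vectors of $\Psi(\Omega)$. Its ordered eigenvalues satisfy $\sum_{l>b}\lambda_l\le p\,\mathsf d_b^2$. Taking $b=\lfloor l/2\rfloor$ gives $\lambda_l\le CB^Cp\,l^{-1-2\mu/d}$. Since $p!\ge(p/e)^p$,
$$(\det\mathbf G)^{1/2p}\le CB^Cp^{-\mu/d}.\tag{4}$$

Write $h=W\phi_\mu$ with $\|W\|_{\rm HS}=\|h\|$. Let $\Pi_l$ project onto the span of $\Psi(x_1),\dots,\Psi(x_l)$. Choose $x_l\in\Gamma$ to maximize $|W(I-\Pi_{l-1})\Psi(x)|$, and call the maximum $\delta_l$. If some $\delta_l$ with $l\le p$ vanishes, we are done.

Otherwise write $(I-\Pi_{l-1})\Psi(x_l)=t_lu_l$, with $t_l>0$ and the $u_l$ orthonormal. Then $\delta_l=t_l|Wu_l|$, $\prod_l t_l^2=\det\mathbf G$, and $\sum_l|Wu_l|^2\le\|h\|^2$. The arithmetic–geometric mean inequality gives
$$\min_{l\le p}\delta_l\le(\det\mathbf G)^{1/2p}\,\|h\|\,p^{-1/2}.$$
Take $h_p=W\Pi_{l-1}\phi_\mu$ for the minimizing $l$, and apply (4). ∎

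The values of $h_p$ lie in the span of its coefficients. Applying the lemma to $f_j$ on $F_{j-1}(\Omega)$ therefore gives
$$\mathsf d_p(F_j(\Omega))\le CB^Cp^{-\gamma}\qquad(j\ge1).\tag{5}$$

### 3.3 Normal derivatives and back-propagated gradients

On a subspace, the values of a layer and its normal derivatives can be prescribed independently. The next lemma makes this quantitative.

**Lemma 3.** *Let $\nu>2$, and let $V\subset\mathcal X$ be a closed subspace.*

*(a) For every $f\in\mathcal H_\nu(\mathcal X,\mathcal X')$ there is $T\in\mathcal H_{\nu-1}(\mathcal X,\mathrm{HS}(\mathcal X,\mathcal X'))$ with $\|T\|\le C\|f\|$ and*
$$\|Df(z)P_V^\perp-T(z)\|_{\rm op}\le C\|f\|\operatorname{dist}(z,V)\qquad(z\in\mathcal X).$$

*(b) For every $f_0\in\mathcal H_\nu(V,\mathcal X')$ and $T\in\mathcal H_{\nu-1}(V,\mathrm{HS}(V^\perp,\mathcal X'))$ there is $f\in\mathcal H_\nu(\mathcal X,\mathcal X')$ with*
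$$f|_V=f_0,\qquad Df(z)|_{V^\perp}=T(z)\quad(z\in V),\qquad\|f\|^2\le\|f_0\|^2+C\|T\|^2.$$

*Proof.* We have $\rho^{-2}d\pi_\nu=c_\nu\,d\pi_{\nu-1}$ with $c_\nu=1/(2\nu-2)$. For $z,z'\in V$ and $\xi,\xi'\in V^\perp$, differentiating the kernel gives
$$\langle D\phi_\nu(z)\xi,\phi_\nu(z')\rangle=0,\qquad\langle D\phi_\nu(z)\xi,D\phi_\nu(z')\xi'\rangle=c_\nu k_{\nu-1}(z,z')\langle\xi,\xi'\rangle .$$
Let $E_0$ and $E_1$ be the closed spans of these vectors $\phi_\nu(z)$ and $D\phi_\nu(z)\xi$, respectively. They are orthogonal. Moreover, $D\phi_\nu(z)\xi\mapsto\sqrt{c_\nu}\,\phi_{\nu-1}(z)\otimes\xi$ extends to an isometry $\iota$ on $E_1$.

For (a), write $f=W\phi_\nu$ with $\|W\|_{\rm HS}=\|f\|$. For all $z,\xi\in\mathcal X$, define
$$T(z)\xi=\sqrt{c_\nu}\,W\iota^*\big(\phi_{\nu-1}(z)\otimes P_V^\perp\xi\big).$$
Then $\|T\|\le\sqrt{c_\nu}\|f\|$, and $T=Df\,P_V^\perp$ on $V$. Both sides are $C\|f\|$-Lipschitz by (2), which proves the estimate.

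For (b), write $f_0=W_0\phi_\nu$ and $T(z)\xi=W_1(\phi_{\nu-1}(z)\otimes\xi)$ with minimal Hilbert–Schmidt norms. Take $f=(W_0P_{E_0}+c_\nu^{-1/2}W_1\iota P_{E_1})\phi_\nu$. ∎

Smoothness alone suggests that the gradients $v_j$ have widths of order $p^{-(\nu-1)/d}$. We gain a further factor $p^{-1/2}$.

**Lemma 4.** *Let $\nu>2$. For $1\le j\le L$ and $p\ge1$,*
$$\mathsf d_p(v_j(\Omega))\le C\big(B\log(3p)\big)^Cp^{-\gamma'}.$$

*Proof.* We use backward induction, starting from $v_L=1$. Let $j<L$. By (5), choose $V$ of dimension at most $p$ that approximates $F_j(\Omega)$ within $CB^Cp^{-\gamma}$. Apply Lemma 3(a) to $f_{j+1}$ and $V$. Since $v_j=Df_{j+1}(F_j)^*v_{j+1}$,
$$\big|P_V^\perp v_j(x)-T(F_j(x))^*v_{j+1}(x)\big|\le CB^Cp^{-\gamma}.\tag{6}$$

Lemma 2 with $\mu=\nu-1$ gives $\mathsf d_q(T(F_j(\Omega)))\le CB^Cq^{-\gamma'}$ for every $q\ge1$, in the Hilbert–Schmidt norm. The induction hypothesis gives the same bound for $v_{j+1}$, with a logarithmic factor. Telescoping the projections onto near-optimal subspaces of dimensions $1,2,4,\dots$ yields
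$$T\circ F_j=\sum_{a\ge0}T^{(a)},\qquad v_{j+1}=\sum_{a\ge0}v^{(a)}.$$
In each series, the $a$-th term takes values in a fixed space of dimension at most $2^{a+1}$ and is bounded by $C(B(a+1))^C2^{-a\gamma'}$.

The products $T^{(a)}(x)^*v^{(b)}(x)$ with $a+b\le\log_2p$ all lie in one space of dimension at most $Cp\log(3p)$. The remaining products sum to at most $C(B\log(3p))^Cp^{-\gamma'}$. Adding $V$ to this space and using (6) proves the bound at dimension $Cp\log(3p)$. Rescaling $p$ changes only the constant and the power of the logarithm. ∎

## 4 Generalization Bounds via Deep Sketching

### 4.1 Sketching every layer

Let $J\ge4$ be a power of $4$. Put $p_0=\sqrt J$ and $\varepsilon=J^{-\gamma}$. Fix an $\varepsilon$-net $\Gamma\subset\Omega$ with at most $CJ^C$ points.

**Definition 1 (sketched network).** A layer is *$J$-sketched* if its output dimension is at most $4\sqrt J$ and it has the form
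$$z\longmapsto\sum_{p\in\{p_0,2p_0,4p_0,\dots,J\}}\mathbf A_p\big(k_\nu(z,z_{p,l})\big)_{l\le2p},\qquad\operatorname{rank}\mathbf A_p\le 3J/p.$$
Each center $z_{p,l}$ must be the image of a point of $\Gamma$ under the preceding layers. A network is $J$-sketched if all its layers are.

Terms with many centers thus have low rank. With the matrices stored in factored form, a $J$-sketched network has at most $CJ\log J$ parameters.

**Theorem 1.** *Let $\nu>2$ and $d\ge2$. There is a finite set $\mathcal S_J$ of $J$-sketched networks such that*
$$\log|\mathcal S_J|\le C_BJ\log^2J,\qquad\sup_{F\in\mathcal F}\ \min_{\widetilde F\in\mathcal S_J}\|F-\widetilde F\|_\infty\le C_B(\log J)^CJ^{-\nu/d-1/2}.$$

*Proof.* In this proof, $\lesssim$ and $\widetilde O$ hide factors $C(B\log J)^C$. Fix a network (3) and $1\le j<L$. Steps 1–3 replace $f_j$ and $f_{j+1}$ by layers of norm $\lesssim1$, so that layer $j$ becomes $J$-sketched and the output changes by $\widetilde O(\varepsilon)$.

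*Step 1: construction.* Let $h_p$ be the approximants of $f_j$ on $F_{j-1}(\Gamma)$ from Lemma 2. For $p\in\{2p_0,4p_0,\dots,J\}$, put
$$e_p=h_p-h_{p/2},\qquad q_p=J/p.$$
Sums over $p$ below run over this set. We have $\|e_p\|\le2B$ and $\sum_pq_p\le p_0$. On $F_{j-1}(\Gamma)$ we also have $|e_p|\lesssim p^{-\gamma}$.

By (5) and Lemma 4, there is $V_p\subset\mathcal X_j$ of dimension at most $2q_p$ whose projection $P_p$ satisfies
$$|P_p^\perp F_j(x)|\lesssim q_p^{-\gamma},\qquad|P_p^\perp v_j(x)|\lesssim q_p^{-\gamma'}\qquad(x\in\Omega).\tag{7}$$
Let $T_p$ be given by Lemma 3(a) for $f_{j+1}$ and $V_p$.

Let $U$ be spanned by all the $V_p$ and the coefficients of $h_{p_0}$, so that $\dim U\le3p_0$. Let $E$ be the finite-dimensional span of the coefficients of all the $e_p$. Take independent matrices $S_p:E\to\mathbb R^{q_p}$ with independent $N(0,1/q_p)$ entries, and extend them by zero on $E^\perp$.

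The new hidden space is $U\oplus\bigoplus_p\mathbb R^{q_p}$, which has dimension at most $4p_0$. The new $j$-th layer is
$$\widehat f_j=\Big(h_{p_0}+\sum_pP_pe_p\Big)\oplus\bigoplus_pS_pe_p .$$
Its $p$-th term has at most $2p$ centers and takes values in $V_p\oplus\mathbb R^{q_p}$. Hence it is $J$-sketched.

By Lemma 3(b), choose $\widehat f_{j+1}$ on the new hidden space so that it agrees with $f_{j+1}$ on $U$ and
$$D\widehat f_{j+1}(z)\xi=T_p(z)S_p^*\xi\qquad(z\in U,\ \xi\in\mathbb R^{q_p}).\tag{8}$$

*Step 2: choice of the sketches.* In the respective vvRKHS norms,
$$\mathbb E\|S_pe_p\|^2=\|e_p\|^2,\qquad\mathbb E\|T_p(\cdot)S_p^*\|^2\le\|T_p\|^2\le CB^2.$$
There are at most $\log_2J$ levels. By Markov's inequality and Lemma 3(b), $\|\widehat f_j\|+\|\widehat f_{j+1}\|\lesssim1$ with probability at least $3/4$.

For fixed $u\in\mathcal X_j$ and $w\in E$, the quantity $\langle u,S_p^*S_pw\rangle$ is an average of $q_p$ independent products of two Gaussian variables. Its mean is $\langle u,w\rangle$. Bernstein's inequality and a union bound show that, with probability at least $3/4$,
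$$|\langle u,(S_p^*S_p-I)w\rangle|\lesssim q_p^{-1/2}|u||w|\tag{9}$$
holds simultaneously for any prescribed list of $CJ^C$ triples $(p,u,w)$. Step 3 uses two triples for each $p$ and each $x\in\Gamma$, and none of them depends on the sketches. Fix sketches for which both events hold.

*Step 3: the error.* Fix $x\in\Gamma$ and put
$$y=F_j(x),\quad\widehat y=\widehat f_j(F_{j-1}(x)),\quad z=h_{p_0}(F_{j-1}(x))\in U,\quad w_p=e_p(F_{j-1}(x)).$$
By (9) with $u=w=w_p$, we have $|S_pw_p|\lesssim|w_p|$. Since $p_0^{-\gamma}=\sqrt\varepsilon$,
$$|y-z|+|\widehat y-z|\lesssim\sqrt\varepsilon,\qquad\Big|y-z-\sum_pw_p\Big|\lesssim\varepsilon .$$

Let $b=\nabla G_{j+1}(f_{j+1}(z))$ and $\widehat G_j=G_{j+1}\circ\widehat f_{j+1}$. By (2), the gradients of $G_j$ and $\widehat G_j$ have Lipschitz constants $\lesssim1$. The two functions agree on $U$. Taylor expansion at $z$, together with (8), gives
$$G_j(y)=G_j(z)+\sum_p\langle b,Df_{j+1}(z)w_p\rangle+\widetilde O(\varepsilon),$$
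$$\widehat G_j(\widehat y)=G_j(z)+\sum_p\big\langle b,\,Df_{j+1}(z)P_pw_p+T_p(z)S_p^*S_pw_p\big\rangle+\widetilde O(\varepsilon).$$
Up to $\widetilde O(\varepsilon)$, their difference is the sum over $p$ of
$$\big\langle b,(T_p(z)-Df_{j+1}(z)P_p^\perp)w_p\big\rangle+\big\langle T_p(z)^*b,(S_p^*S_p-I)w_p\big\rangle.\tag{10}$$

By (7) and $q_p\le p_0$, we have $\operatorname{dist}(z,V_p)\lesssim q_p^{-\gamma}$. Lemma 3(a) therefore bounds the first term of (10) by $\widetilde O(q_p^{-\gamma}p^{-\gamma})=\widetilde O(\varepsilon)$.

For the second term, $Df_{j+1}(z)^*b=\nabla G_j(z)$ is within $\widetilde O(\sqrt\varepsilon)$ of $v_j(x)$. Lemma 3(a) and (7) then give
$$|T_p(z)^*b|\le|P_p^\perp v_j(x)|+\widetilde O(q_p^{-\gamma})\lesssim q_p^{-\gamma'}.$$
By (9), the second term is $\widetilde O(q_p^{-\gamma'-1/2}p^{-\gamma})$. Since $d\ge2$, we have $\gamma'+\frac12\ge\gamma$, so this is also $\widetilde O(\varepsilon)$.

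The two networks thus differ by $\widetilde O(\varepsilon)$ on $\Gamma$. Both have Lipschitz constant $\lesssim1$, so the same bound holds on $\Omega$.

*Step 4: rounding and iteration.* Embed the new hidden space isometrically in $\mathbb R^{4p_0}$, and extend $\widehat f_{j+1}$ without increasing its norm. Given the preceding layers, there are at most $|\Gamma|^{4J}$ choices for the centers of $\widehat f_j$.

Fix the centers. At each level $p$, including $p_0$, choose an orthonormal basis of the span of their kernel sections. The $p$-th term of $\widehat f_j$ is then a matrix with at most $4p_0$ rows, at most $2p$ columns and rank at most $3J/p$. Its Frobenius norm equals its vvRKHS norm, which is $\lesssim1$.

Such a matrix is a product of two factors with at most $18J$ entries in total, each of size $\lesssim1$. The set of these matrices therefore contains an $\varepsilon$-net of logarithmic size at most $C_BJ\log J$. Round each term to its net. The output changes by $\widetilde O(\varepsilon)$. Given the preceding layers, the rounded layer has at most $\exp(C_BJ\log^2J)$ possible values.

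Carry out this procedure for $j=1,\dots,L-1$ in turn, each time on the current network. Layers already rounded are never altered. Each round replaces $B$ by $C(B\log J)^C$, and there are fewer than $L$ rounds. Finally, replace the scalar last layer by its approximant with $J$ centers from Lemma 2, and round it in the same way. The possible results form $\mathcal S_J$. ∎

**Remark 2.** Modifying $f_{j+1}$ is what keeps the norms bounded. The unbiased replacement $S_p^*S_pe_p$ can have a polynomially larger norm than $e_p$. Placing $S_p$ in one layer and $S_p^*$ in the normal derivative of the next avoids this growth, so the argument can be iterated.

### 4.2 Optimal excess risk

**Theorem 2.** *Let $\nu>2$, $d\ge1$ and $L\ge2$. For all sufficiently small $\varepsilon>0$,*
$$c_B\,\varepsilon^{-\frac{2d}{2\nu+d}}\le\log\mathcal N(\mathcal F,\varepsilon)\le C_B\,\varepsilon^{-\frac{2d}{2\nu+d}}\log^C(1/\varepsilon).$$
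*For all $m\ge1$, $n\ge2$ and every input law $P_X$,*
$$\mathcal R_n\le C_B(\log n)^C\,n^{-\frac{2\nu+d}{2\nu+2d}}.$$
*For uniform $P_X$, also $\mathcal R_n\ge c_B\,n^{-\frac{2\nu+d}{2\nu+2d}}$. When $d=1$, these statements hold for every $\nu>1$ and without logarithms.*

*Proof.* For $d\ge2$, the entropy upper bound follows from Theorem 1. For $d=1$, it follows from (S4) and Theorem 3 below, whose proof is independent of this section.

Functions in $\mathcal F$ are bounded by $B$. Estimate each task by least squares over an $\varepsilon$-net $\mathcal S\subset\mathcal F$. The oracle inequality for a finite bounded class [9, Lemma 4] bounds the expected squared error by
$$C\big(\varepsilon^2+B^2\log(3|\mathcal S|)/n\big).$$
Taking $\varepsilon=n^{-\gamma/(2\gamma+1)}$ proves the upper bound on $\mathcal R_n$.

For the lower bounds, multiply the identity map of $\mathbb R^d$ by a smooth cutoff and a small constant $\eta\in(0,1]$. This gives a layer of norm at most one that equals $x\mapsto\eta x$ on $\Omega$. Use it for every hidden layer. Each task can then range independently over a ball of $H^{\nu+d/2}(\Omega)$ of radius $c$, and (S4) gives the entropy lower bound.

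Give the tasks independent copies of the prior in (S4). Conditionally on the inputs, the other tasks carry no information about a given task. Each task therefore has the single-task Bayes risk, which proves the lower bound on $\mathcal R_n$. ∎

## 5 PF Bounds for Deep vvRKHS

### 5.1 Boundedness of the PF product

Let $t>d/2$, and equip the input space with the RKHS $H^t(\Omega)$. The PF operator of a layer sends the feature of a point to the feature of its image. The kernels are strictly positive definite, so these operators are well defined on finite linear combinations of features. By the reproducing property,
$$\|\mathcal P_{f_{L-1}}\cdots\mathcal P_{f_1}\|=\sup_{\|g\|\le1}\|g\circ F_{L-1}\|_{H^t(\Omega)}.\tag{11}$$
We bound the right side by following curves through the network.

**Proposition 1.** *Let $\nu>1$ and $s=\nu+\frac12$. For $u\in H^s([0,1],\mathcal X)$ and $g\in\mathcal H_\nu(\mathcal X,\mathcal X')$,*
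$$\|g\circ u\|_{H^s}\le CA\|g\|,\qquad A=(1+\|u'\|_\infty)^{s-1}(1+\|u\|_{H^s}).$$

*Proof.* By summing over output coordinates, we may assume that $g$ is scalar. Write $g=\sum_ig_i$, where $g_i=\langle w_i,\phi_{\nu,i}\rangle$ and $\sum_i|w_i|^2=\|g\|^2$.

*Step 1: time spent in a ball.* We claim that for all $y\in\mathcal X$ and $r>0$,
$$\int_{\{|u-y|\le r\}}|u'|^{2s}\le CA^2r,\qquad\int_0^1|u'|^{2s}\le CA^2.\tag{12}$$
The second inequality is immediate. For the first, fix a dyadic $\lambda\le\|u'\|_\infty$. Cut $[0,1]$ whenever $u'$ has moved a distance $\lambda/4$ from its value at the previous cut. By (S3), there are at most $C\lambda^{-2}\|u\|_{H^s}^2$ pieces.

On a piece that meets $\{\lambda\le|u'|<2\lambda\}$, the component of $u'$ in one fixed direction stays at least $\lambda/2$. Within that piece, the curve spends time at most $4r/\lambda$ in the ball. This level therefore contributes at most $Cr\lambda^{2s-3}\|u\|_{H^s}^2$. Since $2s>3$, summing over $\lambda$ proves (12).

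*Step 2: finite differences.* Let $N=\lfloor s\rfloor+2$ and $M=(N-1)^2+1$. Put
$$g_i^*(z)=|g_i(z)|+r_i^N\sup_{|z'-z|\le r_i}\|D^Ng_i(z')\|,\qquad\psi(\tau)=\min(\tau,\tau^{2N-1}).$$
Consider points $z_0,\dots,z_M$ of diameter $\omega>0$, and let $\beta=\max_{a\le M-N}|\Delta^Nz_a|$. Let $Q$ be the polynomial of degree less than $N$ with $Q(a)=z_a$ for $0\le a<N$. For integers $0\le a\le M$,
$$|z_a-Q(a)|\le C\beta,\qquad|Q(a)-z_0|\le C_0\omega.$$
The first bound holds because $z_a-Q(a)$ vanishes for $a<N$ and has the same $N$-th differences as $z_a$. The second follows from Lagrange's formula.

Suppose $r_i\ge C_0\omega$. Replace $z_a$ by $Q(a)$, and expand $g_i$ at $z_0$ to degree $N-1$. The Taylor polynomial composed with $Q$ has degree less than $M$, so $\Delta^M$ annihilates it. Hence
$$|\Delta^Mg_i(z_\cdot)|\le C\operatorname{Lip}(g_i)\beta+C(\omega/r_i)^Ng_i^*(z_0).$$
For the other $i$, use $|\Delta^Mg_i(z_\cdot)|\le C\sum_ag_i^*(z_a)$.

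Lemma 1 gives $\sum_i\operatorname{Lip}(g_i)\le C\|g\|$. Also $\min(1,\tau)^{2N}=\psi(\tau)\min(\tau,1/\tau)$, and $\sum_i\min(\omega/r_i,r_i/\omega)\le C$. By Cauchy–Schwarz,
$$|\Delta^Mg(z_\cdot)|^2\le C\|g\|^2\beta^2+C\sum_{a=0}^M\sum_i\psi(\omega/r_i)\,g_i^*(z_a)^2.$$
This also holds trivially when $\omega=0$.

Let $\omega(t,h)=\max_{|t'-t|\le h}|u(t')-u(t)|$, with $t'\in[0,1]$. For $z_a=u(t+ah)$, we have $\omega\le2\omega(t+ah,Mh)$ for every $a$. Integrating, and using (S1) with the orders $M$ and $N$, gives
$$\|g\circ u\|_{H^s}^2\le CA^2\|g\|^2+C\sum_i\int_0^1g_i^*(u(t))^2\,\Theta_i(t)\,dt,\tag{13}$$
where $\Theta_i(t)=\int_0^\infty\psi(\omega(t,h)/r_i)\,h^{-1-2s}dh$.

*Step 3: the weights.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Suppose that a Borel set $E\subset\mathcal X$ contains the closed ball of radius $\rho$ about $u(t)$. Following the curve until it leaves that ball gives
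$$\min(\omega(t,h),\rho)\le2h\,\mathcal M(|u'|\mathbf 1_{u\in E})(t).$$
Since $2N-1>2s$, it follows that
$$\int_0^\infty\min\Big(1,\frac{\omega(t,h)}\rho\Big)^{2N-1}\frac{dh}{h^{1+2s}}\le C\rho^{-2s}\,\mathcal M(|u'|\mathbf 1_{u\in E})(t)^{2s}.\tag{14}$$

We have $\psi(\tau)\le\sum_{l\ge0}2^{l+1}\min(1,2^{-l}\tau)^{2N-1}$. Let $R\ge1$. At points with $|u(t)-y|\le Rr_i$, apply (14) with $\rho=2^lr_i$ and $E$ the closed ball of radius $2R\rho$ about $y$. The maximal inequality in $L^{2s}$ and (12) give
$$\int_{\{|u-y|\le Rr_i\}}\Theta_i\le CA^2R\sum_{l\ge0}2^l(2^lr_i)^{1-2s}\le CA^2R\,r_i^{-2\nu}.\tag{15}$$
Taking $E=\mathcal X$ instead gives $\int_0^1\Theta_0\le CA^2$.

*Step 4: almost orthogonality.* Each of the two terms of $g_i^*(u(t))$ is at most $2|\langle w_i,\Lambda(t)\rangle|$ for some
$$\Lambda(t)=r_i^aD^a\phi_{\nu,i}(z_t)[\xi_t],\qquad a\in\{0,N\},\quad|z_t-u(t)|\le r_i,$$
where $\xi_t$ is a tuple of unit vectors. Selecting $z_t-u(t)$ and $\xi_t$ from countable dense sets makes $\Lambda$ measurable. By Lemma 1,
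$$|\langle\Lambda(t),\Lambda(t')\rangle|\le Cr_i^{2\nu}e^{-|u(t)-u(t')|^2/32r_i^2},$$
with the exponential omitted for $i=0$. Schur's test and Step 3 now give
$$\int_0^1|\langle w_i,\Lambda\rangle|^2\,\Theta_i\le|w_i|^2\sup_t\int_0^1|\langle\Lambda(t),\Lambda(t')\rangle|\,\Theta_i(t')\,dt'\le CA^2|w_i|^2.$$
Insert this in (13) and sum over $i$. ∎

**Theorem 3.** *Let $\nu>1$, $d\ge1$, $L\ge2$ and $t>0$. Then*
$$\sup_{F\in\mathcal F}\|F\|_{H^t(\Omega)}<\infty\quad\Longleftrightarrow\quad t\le\nu+\tfrac12 .$$
*For $t>d/2$, the same condition characterizes uniform boundedness of the PF products (11) over the networks (3).*

*Proof.* Let $s=\nu+\frac12$, and let $u$ parametrize an axis-parallel unit segment of $\Omega$. Apply Proposition 1 successively to $u,F_1\circ u,\dots,F_{L-1}\circ u$. This gives $\|F\circ u\|_{H^s}\le C_B$, uniformly in the segment. By (S2), $\|F\|_{H^s(\Omega)}\le C_B$.

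For the converse, let $T\ge1$ be an integer and $\xi\in\{1,\dots,T\}^d$. Put $\varphi_\xi(x)=\sqrt2\cos(2\pi\langle\xi,x\rangle)$. Using smooth cutoffs of linear functions, hidden layers of width one and norm at most one realize
$$F_{L-1}(x)=\eta^{L-1}\langle\xi,x\rangle/(dT)\in[0,1],$$
where $\eta>0$ depends only on $\nu$ and $d$. The last layer ranges over a ball of $\mathcal H_\nu(\mathbb R,\mathbb R)=H^s(\mathbb R)$. A cut-off cosine of frequency $CT$ has $H^s$ norm at most $CT^s$. Therefore
$$\pm cT^{-s}\varphi_\xi\in\mathcal F,\tag{16}$$
with the same hidden layers for both signs. For $\xi=(T,\dots,T)$, the $H^t$ norm of this function has order $T^{t-s}$, which is unbounded if $t>s$. The last claim follows from (11). ∎

**Remark 3.** The RKHS of the first layer has order $t=\nu+d/2$. On this space, the PF product is uniformly bounded exactly when $d=1$. For $d\ge2$, the deep class has the entropy of a ball of $H^{\nu+d/2}$ up to logarithms when $\nu>2$, but it lies in no such ball.

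### 5.2 Excess risk of linear and input-sketched estimators

An estimator is *linear* if it is linear in the labels. It may depend arbitrarily on the inputs and on independent randomness. This covers multi-task kernel ridge regression with any label-independent kernel, regularization parameter and sketch. Let $\mathcal R_n^{\rm lin}$ be the minimax risk over linear estimators.

**Theorem 4.** *Let $\nu>1$, $d\ge1$ and $L\ge2$, and let $P_X$ be uniform. For all $m,n\ge1$,*
$$c_B\,n^{-\frac{2\nu+1}{2\nu+1+d}}\le\mathcal R_n^{\rm lin}\le C_B\,n^{-\frac{2\nu+1}{2\nu+1+d}}.$$

*Proof.* Let $s=\nu+\frac12$ and $T=\lceil n^{1/(2s+d)}\rceil$.

For the upper bound, take an orthonormal basis $(\chi_l)$ of the piecewise polynomials of degree at most $\lfloor s\rfloor$ on $T^d$ congruent cubes. Estimate the coefficients of task $\tau$ by $n^{-1}\sum_iY_{i\tau}\chi_l(X_i)$. By Theorem 3 and the Bramble–Hilbert lemma, the squared bias is at most $C_BT^{-2s}$. The total variance is at most $C(B^2+1)T^d/n$.

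For the lower bound, put $\alpha=cT^{-s}$ as in (16). Draw $\xi$ uniformly from $\{1,\dots,T\}^d$, and let $F^\tau=\sigma_\tau\alpha\varphi_\xi$ with independent uniform signs $\sigma_\tau$. This tuple belongs to $\mathcal F^{(m)}$.

Fix a task. Let $\mathbf A:\mathbb R^n\to L^2(\Omega)$ be the block of the estimator that maps this task's labels to its prediction. Averaging over the signs and the noise removes all cross terms. The Bayes risk of the task is therefore at least
$$\frac{\alpha^2}{T^d}\sum_\xi\mathbb E\|\mathbf A\varphi_\xi(X)-\varphi_\xi\|_{L^2}^2+\mathbb E\|\mathbf A\|_{\rm HS}^2,\tag{17}$$
where $\varphi_\xi(X)=(\varphi_\xi(X_i))_{i\le n}$. We may assume that (17) is finite.

Put $b_\xi=\mathbb E\langle\mathbf A\varphi_\xi(X),\varphi_\xi\rangle$. Each expectation in the sum is at least $(1-b_\xi)^2$. Cauchy–Schwarz gives $b_\xi^2\le n\,\mathbb E|\mathbf A^*\varphi_\xi|^2$. The $\varphi_\xi$ are orthonormal, so $\mathbb E\|\mathbf A\|_{\rm HS}^2\ge n^{-1}\sum_\xi b_\xi^2$. Hence (17) is at least
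$$\frac1{T^d}\sum_\xi\Big(\alpha^2(1-b_\xi)^2+\frac{T^d}n\,b_\xi^2\Big)\ge\frac14\min\Big(\alpha^2,\frac{T^d}n\Big)\ge c\,n^{-2s/(2s+d)}.$$
Averaging over the tasks completes the proof. ∎

## 6 Conclusion

For Matérn order $\nu>2$ and fixed depth, layer norms alone give deep vvRKHS networks the minimax exponent of a single layer, even at infinite width. Sketching every layer attains this exponent. Passing to a fixed input space through PF operators loses exactly $(d-1)/2$ Sobolev derivatives, and every linear estimator incurs the corresponding loss in rate.

Several questions remain. For $d\ge2$, our bounds in Theorem 2 differ by a power of a logarithm, and both this power and the constants depend on the depth. The sketching argument uses Lipschitz gradients, so it does not cover $1<\nu\le2$. Finally, the estimator in Theorem 2 searches a finite net, and we do not know whether an efficient algorithm attains its rate.
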